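# Approximate Modified Policy Iteration with Recycled Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** AMPI-V is the implementation of approximate modified policy iteration that stores only a state-value function. At each step of a rollout, it draws $M$ transitions per action to choose an action, and then one more transition to move on. We ask whether this last sample, which makes the rollout unbiased, is useful. In the worst case it is very harmful. With horizon $H=1/(1-\gamma)$, $A$ actions, rollouts of length $m$, and exact regression, the value of $M$ that AMPI-V needs to guarantee asymptotic loss $\varepsilon$ is of order $(\gamma^{2m}H^6+H^5)\log A/\varepsilon^2$. If the rollout continues from one of the transitions already drawn, the order drops to $H^3\log A/\varepsilon^2$ for every $m$. No rule that chooses actions from $M$ samples per action does better, even when it is given the optimal value function. We also bound the propagation of regression errors for this variant.

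## 1. Introduction

Modified policy iteration (MPI) (Puterman & Shin, 1978) solves a Markov decision process (MDP) by alternating two operations:

$$
\begin{aligned}
\pi_k&=\mathcal G v_{k-1} &&\text{(greedy step)}\\
v_k&=(T_{\pi_k})^m v_{k-1} &&\text{(evaluation step).}
\end{aligned}
$$

Here $\mathcal Gv$ is a greedy policy for $v$ and $T_\pi$ is the Bellman operator of $\pi$. The parameter $m$ interpolates between value iteration ($m=1$) and policy iteration ($m=\infty$).

Scherrer et al. (2012) introduced a simulation-based version, AMPI-V, whose iterations use $N$ rollouts and $Nm(MA+1)$ transitions. At each step, $MA$ samples select an action and one further sample supplies the next state. Since the selected action tends to be one whose samples were lucky, this further sample looks like a cheap protection against bias. The subject of this paper is its effect on the policies that the algorithm returns.

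We compare AMPI-V with a variant, AMPI-R, that omits the extra sample and recycles one of the others (Sec. 3). We show that AMPI-R is MPI with an *exact* greedy step in an auxiliary MDP whose trajectories are statistically close to the real ones. This yields performance bounds for both algorithms (Sec. 4). We then construct MDPs showing that the sampling terms in these bounds are tight, simultaneously in $\gamma$, $m$, $M$ and $A$ (Sec. 5).

The existing analysis (Scherrer et al., 2012; 2015) charges a loss of order $H^3/\sqrt M$ to the greedy step, up to logarithmic factors. We find that AMPI-V can really incur this loss whenever $m\le H$. Longer rollouts reduce it to $H^{5/2}/\sqrt M$ and no further. Recycling reduces it to the optimal $H^{3/2}/\sqrt M$.

## 2. Background

Our MDPs have a finite state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, a kernel $P$, rewards $r(s,a)\in[-1,1]$, and a discount factor $\gamma\in(0,1)$. None of our upper bounds depends on $|\mathcal S|$. We write

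$$
H=\frac1{1-\gamma},\qquad \eta=\sqrt{\frac{\log A}{M}}.
$$

A possibly randomized policy $\pi$ has operator $T_\pi v=r_\pi+\gamma P_\pi v$ and value $v_\pi$. We set $(T_\pi)^\infty v=v_\pi$ and $\gamma^\infty=0$. The optimality operator is $T$, its fixed point is $v_*$, and the **loss** at iteration $k$ is $l_k=v_*-v_{\pi_k}$. Initial values satisfy $\|v_0\|_\infty\le H$. We denote the $L_p(\mu)$-norm by $\|\cdot\|_{p,\mu}$. The symbols $\gtrsim$ and $\asymp$ hide absolute positive constants only.

We use one result of Scherrer et al. (2012, Lemma 2). In any MDP, if $\pi_k$ is exactly greedy for $v_{k-1}$ and $v_k=(T_{\pi_k})^mv_{k-1}+\epsilon_k$, then

$$
l_k\le 2\sum_{i=1}^{k-1}\sum_{j\ge i}\Gamma^j|\epsilon_{k-i}|+2\sum_{j\ge k}\Gamma^j|v_*-v_0|. \tag{1}
$$

Each occurrence of $\Gamma^j$ stands for some convex combination of products of $j$ discounted kernels $\gamma P_\pi$.

## 3. Approximate MPI Algorithms

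A *table* at state $s$ is a family $\omega=(s_a^{(j)})_{a\in\mathcal A,\,j\le M}$ of independent samples $s_a^{(j)}\sim P(\cdot|s,a)$. A *selection rule* $\sigma$ maps a state and a table to an action. Drawing a new table at every visit turns $\sigma$ into a randomized policy,

$$
\pi_\sigma(a|s)=\Pr\big(\sigma(s,\omega)=a\big).
$$

Given $v$, the *score* of an action is

$$
\widehat Q_v(s,a)=r(s,a)+\frac\gamma M\sum_{j=1}^M v(s_a^{(j)}).
$$

The rule $\sigma_v$ selects the highest score, with ties broken by a fixed order. At iteration $k$, both algorithms use $\sigma_k=\sigma_{v_{k-1}}$ and return $\pi_k=\pi_{\sigma_k}$. In both cases the loss is measured in the true MDP, where the table influences the next state only through the action.

### 3.1. AMPI-V

At each step of a rollout, AMPI-V draws a table, selects $a=\sigma_k(s,\omega)$, and moves to a fresh sample from $P(\cdot|s,a)$. The returns $\sum_{t<m}\gamma^tr_t+\gamma^mv_{k-1}(s_m)$ of $N$ rollouts are passed to a regressor. Thus

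$$
v_k=(T_{\pi_k})^mv_{k-1}+\epsilon_k, \tag{2}
$$

where $\epsilon_k$ is the regression error.

### 3.2. AMPI-R

AMPI-R differs in one respect. After selecting $a$, it moves to $s_a^{(J)}$, with $J$ uniform on $\{1,\dots,M\}$. An iteration therefore uses $NmMA$ transitions.

For a rule $\sigma$, let $\widetilde P_\sigma$ be the kernel of this recycled step, and let $\widetilde T_\sigma v=r_{\pi_\sigma}+\gamma\widetilde P_\sigma v$. Then

$$
v_k=(\widetilde T_{\sigma_k})^mv_{k-1}+\epsilon_k. \tag{3}
$$

For $m=1$, the target in Eq. 3 is $\mathbb E\max_a\widehat Q_{v_{k-1}}(\cdot,a)$, as in fitted value iteration (Munos & Szepesvári, 2008). The target in Eq. 2 is instead that of the double estimator (van Hasselt, 2010). Scherrer et al. (2012) regard fitted value iteration as the case $m=1$ of AMPI-V. For our purposes the two must be distinguished.

## 4. Error propagation

Let $\widetilde{\mathcal M}$ be the MDP on $\mathcal S$ whose actions are the maps from tables to $\mathcal A$, with the expected rewards and the transitions of the recycled step. Its deterministic policies are the selection rules, and their Bellman operators are the $\widetilde T_\sigma$. Denote their values by $\widetilde v_\sigma$ and the optimal value by $\widetilde v_*$.

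**Proposition 1.** *The rule $\sigma_v$ is exactly greedy for $v$ in $\widetilde{\mathcal M}$. Moreover, $\widetilde T_{\sigma_v}v\ge Tv$ and $\widetilde v_*\ge v_*$.*

*Proof.* Averaging over $J$ gives $(\widetilde T_\sigma v)(s)=\mathbb E\,\widehat Q_v(s,\sigma(s,\omega))$. The rule $\sigma_v$ maximizes the integrand for every table. Rules that ignore the table have the rewards and kernels of the deterministic policies of the true MDP, which gives both inequalities. ∎

So AMPI-R makes no greedy step error, but it plans in a model that is too favorable. The next lemma limits the difference between the models. Choosing one of $A$ actions uses at most $\log A$ nats of information about the table, and this amount is shared among $M$ samples.

**Lemma 1** (Proof in Appendix A). *For every rule $\sigma$ and state $s$,*

$$
\mathrm{KL}\big(\widetilde P_\sigma(\cdot|s)\,\|\,P_{\pi_\sigma}(\cdot|s)\big)\le\eta^2,
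\qquad
\chi^2\big(\widetilde P_\sigma(\cdot|s)\,\|\,P_{\pi_\sigma}(\cdot|s)\big)\le \frac AM .
$$

*Consequently, if $\|v\|_\infty\le H$ and $1\le j\le\infty$, then*

$$
\|\widetilde T_\sigma v-T_{\pi_\sigma}v\|_\infty\le\sqrt2\,H\eta, \tag{4}
$$

$$
\|(\widetilde T_\sigma)^j v-(T_{\pi_\sigma})^jv\|_\infty\le\sqrt2\,H^{3/2}\eta. \tag{5}
$$

We can now apply Eq. 1 in $\widetilde{\mathcal M}$ and return to the true MDP once, at the end.

**Theorem 1** (Proof in Appendix B). *For every $1\le m\le\infty$, AMPI-R satisfies*

$$
\|l_k\|_\infty\le 2H^2\max_{j<k}\|\epsilon_j\|_\infty+\sqrt2\,H^{3/2}\eta+4\gamma^kH^2 .
$$

*Suppose also that $M\ge AH$, and that the distributions $\rho,\mu$ satisfy $\rho P_{\pi'_1}\cdots P_{\pi'_j}\le C\mu$ for all $j\ge1$ and all policies $\pi'_1,\dots,\pi'_j$ of the true MDP. Then*

$$
\|l_k\|_{1,\rho}\le 8H^2\sqrt C\max_{j<k}\|\epsilon_j\|_{2,\mu}+\sqrt2\,H^{3/2}\eta+4\gamma^kH^2 .
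$$

AMPI-V is greedy in $\widetilde{\mathcal M}$ but evaluates in the true MDP. It therefore pays for the difference between the models at every iteration.

**Theorem 2** (Proof in Appendix C). *Let $1\le m\le\infty$. If $\|v_k\|_\infty\le H$ and $\|\epsilon_k\|_\infty\le\epsilon$ for all $k$, then AMPI-V satisfies*

$$
\limsup_{k\to\infty}\|l_k\|_\infty\le 2H^2\epsilon+\sqrt2\,\big(\gamma^mH^3+H^{5/2}\big)\eta .
$$

**Remark 1.** By Proposition 1 and Eq. 4, the greedy step error of AMPI-V is at most $\sqrt2H\eta$. The general bound of Scherrer et al. (2012, Remark 2) multiplies this error by $H^2$, whatever $m$. Theorem 2 gains a factor $\sqrt H$ for long rollouts. Theorem 1 gains $H^{3/2}$ for all rollouts, and its sampling term carries no concentrability coefficient. Note that $\epsilon_k$ is measured against each algorithm's own target, and a given function space need not fit the two targets equally well.

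**Remark 2.** For $M=1$, $\widetilde{\mathcal M}$ is a discounted version of the transition lookahead model of Merlis (2024). Bounding $v_*$ by granting the agent advance information is the principle of information relaxation (Brown et al., 2010). The KL bound in Lemma 1 combines a classical conditioning argument (Csiszár, 1984) with the idea of controlling selection bias by the entropy of the selection (Russo & Zou, 2016).

## 5. Finite-Sample Analysis of the Greedy Step

To isolate the role of $M$, we set $\epsilon_k=0$ throughout this section. This corresponds to tabular regression with $N=\infty$. Let $L_{\mathrm V}$ and $L_{\mathrm R}$ be the suremum-free shorthand for the worst-case values of $\limsup_k\|l_k\|_\infty$ under the two algorithms: each is the supremum over MDPs and initial values, with $\gamma,m,M,A$ fixed.

We first show that the sampling term of Theorem 1 is needed merely to act on $v_*$.

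**Lemma 2** (Proof in Appendix D). *Let $\gamma\ge3/4$. There are $A$ two-state MDPs, with the same rewards and the same $v_*$, such that every selection rule has max-norm loss at least $\frac1{80}\min\{H,H^{3/2}\eta\}$ in one of them. This quantity is also a lower bound on $L_{\mathrm V}$ and $L_{\mathrm R}$.*

For AMPI-V, we need MDPs in which its own selection mistakes sustain an oscillation. We use one construction for each term of Theorem 2. In the next two lemmas, $A\ge4$ and $H\ge H_0$, where $H_0$ is a large absolute constant that we do not optimize.

**Lemma 3** (Proof in Appendix E). *If $\gamma^m\ge H^{-1/2}$, there are an MDP with at most $2m+5$ states and an initial value for which AMPI-V satisfies $\|l_k\|_\infty\gtrsim\min\{H,\gamma^mH^3\eta\}$ at every iteration.*

**Lemma 4** (Proof in Appendix F). *If $\gamma^m<H^{-1/2}$, there are an MDP with nine states and an initial value for which AMPI-V satisfies $\|l_k\|_\infty\gtrsim\min\{H,H^{5/2}\eta\}$ at every iteration.*

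In both constructions, a small component has values that oscillate with some amplitude $\Delta$, and copies of it run out of phase. An additional state always moves to the copy that looks best, just as the value of that copy falls. It never takes a self-loop that pays order $\Delta$ per step, and so it loses order $H\Delta$.

Together, these results determine both worst cases.

**Theorem 3.** *For all $\gamma\ge3/4$, $A\ge4$, $M\ge1$ and $1\le m\le\infty$,*

$$
L_{\mathrm V}\asymp\min\Big\{H,\ \big(\gamma^mH^3+H^{5/2}\big)\sqrt{\tfrac{\log A}{M}}\Big\},
\qquad
L_{\mathrm R}\asymp\min\Big\{H,\ H^{3/2}\sqrt{\tfrac{\log A}{M}}\Big\}.
$$

*Proof.* The upper bounds follow from Theorems 1 and 2 and from $l_k\le2H$. Lemma 2 gives the lower bound on $L_{\mathrm R}$, and also that on $L_{\mathrm V}$ when $H<H_0$. When $H\ge H_0$, Lemmas 3 and 4 give the larger of the two terms in $L_{\mathrm V}$. ∎

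**Remark 3.** Let the target loss $\varepsilon$ be at most a small constant times $H$. The smallest $M$ that guarantees it is, up to constants, $\log A/\varepsilon^2$ times the following factor.

| Rollout length | AMPI-V | AMPI-R |
|---|---|---|
| $m\le H$ | $H^6$ | $H^3$ |
| $H<m<\frac12H\log H$ | $\gamma^{2m}H^6$ | $H^3$ |
| $m\ge\frac12H\log H$ | $H^5$ | $H^3$ |

In Lemmas 3 and 4, the costly decision is made among deterministic actions. The same lower bounds therefore hold if, after training, $\pi_k$ is replaced by the exact greedy policy for $v_{k-1}$.

**Remark 4.** Bertsekas & Tsitsiklis (1996) and Lesner & Scherrer (2013) show that the factor $H^2$ in error propagation is tight when an adversary chooses the errors. We borrow their device of a costly self-loop that looks attractive for one iteration. Our errors are generated by the sampling itself. Lan et al. (2020) observe that overestimation can help, and Ren et al. (2021) show that the double estimator can have several fixed points. Theorem 3 quantifies the cost of removing the bias in MPI. The exponent 3 for AMPI-R is that of minimax tabular learning (Azar et al., 2013), whose hard instance we adapt in Lemma 2. For $m=1$, $H$ iterations at this cost agree with the $H^4$ complexity of Q-learning (Li et al., 2024).

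Lemmas 3 and 4 choose the initial value. A polynomial gap between the algorithms remains without this freedom and without any oscillation.

**Proposition 2** (Proof in Appendix G). *Let $\gamma\ge3/4$ and $A\ge4$. There is an MDP on which, for every $m$ and every $v_0$, the iterates of AMPI-V converge and $\lim_k\|l_k\|_\infty\gtrsim\min\{H,H^2\eta\}$. Conversely, every convergent run of AMPI-V has $\limsup_k\|l_k\|_\infty\le\sqrt2H^2\eta$.*

## 6. Summary and Extensions

We determined, up to absolute constants, the worst-case loss caused by the sampled greedy step of AMPI-V. The fresh transition makes each rollout unbiased, but it also makes the two steps of MPI refer to different models. This raises the required $M$ by a factor between $H^2$ and $H^3$. Recycling a sample puts both steps in the same model and attains the best rate available to any selection rule.

Two questions remain open. One is whether the exponents of Lemmas 3 and 4 can be forced from $v_0=0$. The other is the best joint allocation of $N$ and $M$ for a given function space.

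## References

- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.
- Bertsekas, D. P. and Tsitsiklis, J. N. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- Brown, D. B., Smith, J. E., and Sun, P. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58, 2010.
- Csiszár, I. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12, 1984.
- Lan, Q., Pan, Y., Fyshe, A., and White, M. Maxmin Q-learning: Controlling the estimation bias of Q-learning. *ICLR*, 2020.
- Lesner, B. and Scherrer, B. Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610, 2013.
- Li, G., Cai, C., Chen, Y., Wei, Y., and Chi, Y. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72, 2024.
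- Merlis, N. Reinforcement learning with lookahead information. *NeurIPS*, 2024.
- Munos, R. and Szepesvári, Cs. Finite-time bounds for fitted value iteration. *JMLR*, 9, 2008.
- Puterman, M. L. and Shin, M. C. Modified policy iteration algorithms for discounted Markov decision problems. *Management Science*, 24, 1978.
- Ren, Z., Zhu, G., Hu, H., Han, B., Chen, J., and Zhang, C. On the estimation bias in double Q-learning. *NeurIPS*, 2021.
- Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- Scherrer, B., Gabillon, V., Ghavamzadeh, M., and Geist, M. Approximate modified policy iteration. *ICML*, 2012. arXiv:1205.3054.
- Scherrer, B., Ghavamzadeh, M., Gabillon, V., Lesner, B., and Geist, M. Approximate modified policy iteration and its application to the game of Tetris. *JMLR*, 16, 2015.
- van Hasselt, H. Double Q-learning. *NIPS*, 2010.

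---

# Supplementary Material

## A. Proof of Lemma 1

Fix $s$, and write $\pi=\pi_\sigma$ and $P_a=P(\cdot|s,a)$. Let $E_a$ be the event that $a$ is selected and $p_a$ its probability. We omit actions with $p_a=0$. Let $\nu_{a,j}$ be the law of $s_a^{(j)}$ given $E_a$. Then

$$
\widetilde P_\sigma(\cdot|s)=\frac1M\sum_{a,j}p_a\nu_{a,j},\qquad P_\pi(\cdot|s)=\frac1M\sum_{a,j}p_aP_a .
$$

For either divergence $\mathrm D$, joint convexity gives

$$
\mathrm D\big(\widetilde P_\sigma(\cdot|s)\,\|\,P_\pi(\cdot|s)\big)\le\frac1M\sum_ap_a\sum_j\mathrm D(\nu_{a,j}\|P_a). \tag{6}
$$

**Bounding KL.** The law of $\omega$ given $E_a$ has divergence $\log(1/p_a)$ from the law of $\omega$. The latter is a product measure, so the divergences of the marginals sum to at most $\log(1/p_a)$. The right side of Eq. 6 is thus at most $\frac1M\sum_ap_a\log(1/p_a)\le\eta^2$.

**Bounding $\chi^2$.** The density of $\nu_{a,j}$ with respect to $P_a$ is $\Pr(E_a|s_a^{(j)})/p_a$. By independence, the variables $\Pr(E_a|s_a^{(j)})-p_a$, for $j\le M$, are projections of $\mathbf 1_{E_a}-p_a$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $p_a$. Hence $\sum_j\chi^2(\nu_{a,j}\|P_a)\le1/p_a$, and the right side of Eq. 6 is at most $A/M$.

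**Bounding the operators.** By the chain rule, the laws of $t$-step paths from $s$ under the two kernels have KL divergence at most $t\eta^2$. Pinsker's inequality gives

$$
\|(\widetilde P_\sigma^t-P_\pi^t)f\|_\infty\le\sqrt{2t}\,\eta\|f\|_\infty .
$$

The case $t=1$ proves Eq. 4. Both operators have the reward $r_\pi$, so for finite $j$ the left side of Eq. 5 is at most

$$
\sqrt2\eta\Big(\sum_{t<j}\gamma^t\sqrt t+\gamma^jH\sqrt j\Big)
\le\sqrt2\eta\sum_{t\ge0}\gamma^t\sqrt t
\le\sqrt2\eta\Big(\sum_t\gamma^t\sum_tt\gamma^t\Big)^{1/2}
\le\sqrt2H^{3/2}\eta .
$$

The case $j=\infty$ follows by taking limits. ∎

## B. Proof of Theorem 1

Proposition 1 and Eq. 5 with $j=\infty$ give $l_k\le\widetilde v_*-\widetilde v_{\sigma_k}+\sqrt2H^{3/2}\eta$. By Proposition 1 and Eq. 3, we may apply Eq. 1 in $\widetilde{\mathcal M}$. Since $\|\widetilde v_*-v_0\|_\infty\le2H$,

$$
0\le l_k\le2\sum_{i=1}^{k-1}\sum_{j\ge i}\widetilde\Gamma^j|\epsilon_{k-i}|+4\gamma^kH^2+\sqrt2H^{3/2}\eta, \tag{7}
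$$

where $\widetilde\Gamma^j$ is built from the kernels $\gamma\widetilde P_\sigma$. The max-norm bound follows from $\sum_{i\ge1}\sum_{j\ge i}\gamma^j\le H^2$.

For the weighted bound, fix any sequence of $j$ rules and let $s_0\sim\rho$. Let $Z$ be the likelihood ratio of $(s_0,\dots,s_j)$ under their recycled kernels relative to their true kernels. Applying the $\chi^2$ bound conditionally at each step gives $\mathbb EZ^2\le(1+A/M)^j\le(1+1/H)^j$, where $\mathbb E$ refers to the true kernels. By Cauchy–Schwarz,

$$
\mathbb E\big[Z|f(s_j)|\big]\le(1+1/H)^{j/2}\sqrt C\,\|f\|_{2,\mu}.
$$

Thus $\rho\widetilde\Gamma^j|f|\le\bar\gamma^j\sqrt C\|f\|_{2,\mu}$, where $\bar\gamma=\gamma\sqrt{1+1/H}\le1-\frac1{2H}$. It remains to integrate Eq. 7 against $\rho$ and use $\sum_{i\ge1}\sum_{j\ge i}\bar\gamma^j\le4H^2$. ∎

## C. Proof of Theorem 2

Following Scherrer et al. (2012), we track a Bellman residual and a distance to the optimum. Let

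$$
b_k=\|(v_k-Tv_k)^+\|_\infty,\qquad d_k=\|(v_*-v_k)^+\|_\infty,\qquad e=\sqrt2H^{3/2}\eta .
$$

Both sequences are bounded. Let $b$ and $d$ be their limits superior. We abbreviate $\sigma=\sigma_{k+1}$ and $\pi=\pi_{k+1}$.

**Bounding $b$.** Proposition 1 gives $v_k-\widetilde T_\sigma v_k\le b_k$. By Eq. 4, $v_k-T_\pi v_k\le b_k+\sqrt2H\eta$. Moreover,

$$
v_{k+1}-Tv_{k+1}\le v_{k+1}-T_\pi v_{k+1}=(\gamma P_\pi)^m(v_k-T_\pi v_k)+(I-\gamma P_\pi)\epsilon_{k+1}.
$$

Therefore

$$
(1-\gamma^m)\,b\le\sqrt2\gamma^mH\eta+(1+\gamma)\epsilon. \tag{8}
$$

**Bounding $d$.** For $1\le j\le\infty$,

$$
(\widetilde T_\sigma)^jv_k=\widetilde T_\sigma v_k+\sum_{1\le i<j}(\gamma\widetilde P_\sigma)^i(\widetilde T_\sigma v_k-v_k)\ge Tv_k-(\gamma-\gamma^j)Hb_k .
$$

Together with Eq. 5 and $v_*-Tv_k\le\gamma d_k$, this gives

$$
v_*-(T_\pi)^jv_k\le\gamma d_k+(\gamma-\gamma^j)Hb_k+e. \tag{9}
$$

Taking $j=m$ yields $d\le H\big[(\gamma-\gamma^m)Hb+e+\epsilon\big]$.

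**Bounding the loss.** Taking $j=\infty$ in Eq. 9 yields

$$
\limsup_k\|l_k\|_\infty\le\gamma d+\gamma Hb+e\le\gamma H^2(1-\gamma^m)b+He+\gamma H\epsilon .
$$

By Eq. 8, this is at most $\sqrt2\gamma^{m+1}H^3\eta+He+2\gamma H^2\epsilon$. ∎

## D. Proof of Lemma 2

Let $q=1/H\le1/4$ and $\alpha=\min\{1,\eta\sqrt H/2\}$. State $x$ pays reward 1, and state $o$ is absorbing with reward 0. In the $i$-th MDP, action $i$ exits from $x$ to $o$ with probability $q$, and every other action exits with probability $q(1+\alpha)\le1/2$. A policy with average exit probability $\bar q$ has value $1/(q+\gamma\bar q)$ at $x$. In particular, $v_*$ does not depend on $i$.

Let $\Pr_i$ be the law of the table at $x$ in the $i$-th MDP. Let $\Pr_0$ be its law when all actions exit with probability $q(1+\alpha)$. Then

$$
1+\chi^2(\Pr\nolimits_i\|\Pr\nolimits_0)\le(1+2q\alpha^2)^M\le\sqrt A .
$$

Given a rule, some action $i$ is selected with probability at most $1/A$ under $\Pr_0$. By Cauchy–Schwarz, it is selected with probability at most $A^{-1/4}\le6/7$ under $\Pr_i$. In that MDP, $\bar q\ge q(1+\alpha/7)$, and the loss at $x$ is at least

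$$
\frac H{1+\gamma}-\frac H{1+\gamma+\gamma\alpha/7}\ge\frac{\alpha H}{40}.
$$

Finally, start either algorithm from $v_*$. Then $v_k(x)>0=v_k(o)$ for all $k$. At every iteration and in all $A$ MDPs, the algorithm uses the same rule at $x$: select the action with the fewest sampled exits. The bound applies to this rule. ∎

## E. Proof of Lemma 3

The remaining constructions share some conventions. A *sink of value $c$*, with $|c|\le H$, is an absorbing state with reward $c/H$. In Appendices E and F, sinks are initialized at their values, which the iterations preserve. The only random actions are *gambles*, which come in groups of $A-2$ identical copies. Unused action labels duplicate a deterministic action.

The following lemma describes the luck of the best gamble.

**Lemma 5.** *Let $A\ge4$ and $0<q\le1/2$. Let $X_1,\dots,X_{A-2}$ be independent $\mathrm{Bin}(M,q)$ variables, and set*

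$$
\xi=\max_i\,(q-X_i/M),\qquad \tau=\min\{q,\eta\sqrt q\},\qquad c_0=1/65 .
$$

*Then $\Pr(\xi\ge c_0\tau)\ge c_0$, and $\Pr(\xi\ge K\tau)\le \exp(-K^2/4)$ for $K\ge2$.*

*Proof.* If $\tau=q$, the second event is empty. Otherwise, the Chernoff bound $\Pr(q-X_i/M\ge x)\le \exp(-Mx^2/(2q))$ and a union bound give $A^{1-K^2/2}\le \exp(-K^2/4)$.

For the first claim, let $Y=q-X/h$ with $X\sim\mathrm{Bin}(h,q)$. We show that

$$
\Pr\Big(Y\ge\tfrac1{12}\min\{q,\sqrt{q/h}\}\Big)\ge\tfrac1{64}. \tag{10}
$$

If $hq\le2$, then $\Pr(Y=q)=(1-q)^h\ge4^{-hq}\ge1/16$. If $hq>2$, the variance $s^2$ of $Y$ is at least $q/(2h)$, and $\mathbb EY^4\le\big(3+\frac1{hq(1-q)}\big)s^4\le4s^4$. Hölder's inequality gives $\mathbb EY^+=\frac12\mathbb E|Y|\ge s/4$. The Paley–Zygmund inequality for $Y^+$ then gives $\Pr(Y\ge s/8)\ge1/64$. This proves Eq. 10.

Let $n=A-2$ and $t=\min\{M,\lceil\log_{64}n\rceil\}$. Split the trials of each $X_i$ into $t$ nonempty blocks of size at most $2M/t$. For a given $i$, all blocks satisfy the event in Eq. 10 with probability at least $64^{-t}\ge1/(64n)$. Hence, with probability at least $1-\exp(-1/64)\ge c_0$,

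$$
\xi\ge\tfrac1{12}\min\big\{q,\sqrt{qt/(2M)}\big\}.
$$

If $t=M$, this minimum is $q\ge\tau$. Otherwise $n\ge\sqrt A$ gives $t\ge\log A/(2\log64)$, and the minimum is at least $\tau/5$. ∎

**Parameters.** Let $\theta=\gamma^m$ and $H_j=\sum_{i<j}\gamma^i$. Use Lemma 5 with $q=1/2$, and set

$$
D=\min\Big\{\frac H2,\frac1{\theta H\tau}\Big\},\qquad g=c_0\tau D,\qquad \Delta=\frac{c_0\theta Hg}{16},\qquad B=\frac\Delta{H_m}.
$$

Since $\theta H\ge\sqrt H$ and $H\ge H_0$, we have $g\le\Delta\le1/16$ and $\Delta\asymp\min\{1,\theta H^2\eta\}$. It suffices to force a loss of at least $H\Delta/8$.

**The component.** Its states are $z,y_1,\dots,y_m$.

- At $z$, *stay* loops with reward $-B$, and *go* moves to $y_1$ with a reward $R$ defined below.
- At $y_i$ with $i<m$, the process moves to $y_{i+1}$ with reward 0.
- At $y_m$, *back* moves to $z$ with reward 0. Each gamble has reward 0 and moves with equal probabilities to two sinks of values $-(\Delta+g)\pm D$.

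The best gamble scores $\gamma(-\Delta-g+2D\xi)$, and *back* scores $\gamma v(z)$. Let $p$ and $p'$ be the probabilities of selecting a gamble when $v(z)=-\Delta$ and when $v(z)=0$, respectively. Lemma 5 gives

$$
p\ge\Pr(2D\xi>g)\ge c_0,\qquad p'\le\Pr\Big(\xi\ge\frac{c_0^2\theta H}{32}\,\tau\Big)\le\frac1H\le\frac{c_0}2 ,
$$

where the last two inequalities use $\theta H\ge\sqrt H$ and $H\ge H_0$. Neither probability depends on $R$, so we may define

$$
R=\gamma\theta\big[p'(\Delta+g)+(1-p')BH_{m-1}\big]\in[0,2\Delta].
$$

All rewards lie in $[-1,1]$. We show that the component alternates between two phases:

- **High:** $v(z)=0$ and $v(y_1)=-\theta(\Delta+pg)$.
- **Low:** $v(z)=-\Delta$, $v(y_1)=-\theta p'(\Delta+g)$ and $v(y_m)=-R/\theta$.

The last two conditions coincide when $m=1$.

**From high to low.** The score of *stay* is $-B$. Using $BH_{m-1}=\Delta-\gamma^{m-1}B$, the score of *go* is

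$$
R-\gamma\theta(\Delta+pg)=-\gamma\theta(p-p')g-(1-p')\theta^2B .
$$

We have $p'\le1/H\le1-\theta$ and $(1-\theta)B=\Delta/H$. So *stay* exceeds *go* by

$$
\gamma\theta(p-p')g-(1-\theta^2+p'\theta^2)B\ \ge\ \frac{c_0\theta g}4-\frac{3\Delta}H\ >\ 0 .
$$

The policy thus stays at $z$ and gambles at $y_m$ with probability $p'$. The new value at $z$ is $-BH_m=-\Delta$. A rollout from $y_1$ takes the decision at $y_m$ as its last step, giving $-\theta p'(\Delta+g)$. A rollout from $y_m$ gives $-\gamma[p'(\Delta+g)+(1-p')BH_{m-1}]=-R/\theta$. This is the low phase.

**From low to high.** Now *go* scores $R-\gamma\theta p'(\Delta+g)\ge0$, whereas *stay* has a negative score. The policy goes at $z$ and gambles at $y_m$ with probability $p$. A rollout from $z$ ends on arrival at $y_m$, giving $R+\theta v(y_m)=0$. A rollout from $y_1$ gives $-\theta[p(\Delta+g)+(1-p)\Delta]=-\theta(\Delta+pg)$. This is the high phase.

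**Bounding the loss.** Take two copies of the component, sharing the sinks, and initialize them in opposite phases.

If $m=1$, then $B=\Delta$. In the copy that is currently high, the selected policy has value $-H\Delta$ at $z$. Playing *go* and *back* forever shows that $v_*(z)\ge0$, so the loss is at least $H\Delta$.

If $m\ge2$, add a state $x$. It has a zero-reward move to each copy of $z$, and a self-loop with reward $\Delta/8$. Set $v_0(x)=-\Delta/3$. Whenever $v(x)\le-\Delta/3$, the self-loop and the move to the low copy have negative scores, while the move to the high copy scores 0. The policy takes the latter move and then stays. The new value at $x$ is

$$
-\gamma BH_{m-1}=-(\Delta-B)\le-\Delta/3,
$$

so the same choice is made at every iteration. Hence $v_{\pi_k}(x)<0$ for all $k\ge1$, while $v_*(x)\ge H\Delta/8$. ∎

## F. Proof of Lemma 4

**Parameters.** Use Lemma 5 with $q=1/H$, and set

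$$
D=\min\Big\{H,\frac1{\tau H}\Big\},\qquad g=\frac{c_0\tau D}8,\qquad \Delta=\frac{c_0gH}{60}.
$$

Then $3\Delta\le gH\le\min\{1,D\}/8$ and $\Delta\asymp\min\{1,H^{3/2}\eta\}$. Since $1-m/H\le\gamma^m<H^{-1/2}$, we also have $m-1\ge H/4$. It suffices to force a loss of at least $H\Delta$.

**The component.** It has two states $u,w$ and uses two sinks, of values $0$ and $-D$.

- At both states, *back* moves to $u$ with reward 0.
- At both states, *quit* moves to the sink of value 0. Its reward is $-\Delta$ at $u$ and $-2\Delta$ at $w$.
- At $u$, each gamble has reward $\gamma qD-g\in[-1,1]$. It moves to the sink of value $-D$ with probability $q$, and to $w$ otherwise.

The expected score of a gamble is $-g+\gamma^2v(w)$. It follows that every $T_\pi$ preserves the condition $v(u),v(w)\in[-gH,0]$, which we impose initially. In particular, every policy has a nonpositive value at $u$.

The best gamble exceeds its expected score by $\gamma(D+v(w))\xi$, and the factor $\gamma(D+v(w))$ lies in $[D/2,D]$. By Lemma 5, this excess is at least $4g$ with probability at least $c_0$. It is at least $\Delta/2$ with probability at most $\Pr(\xi\ge c_0^2H\tau/960)\le H^{-3}$.

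We show that the component cycles through three phases:

- **I:** $|v(u)+\Delta|\le\Delta/H$ and $v(w)=-2\Delta$.
- **II:** $v(u),v(w)\ge-\Delta/4$ and $|v(u)-v(w)|\le g$.
- **III:** $v(u),v(w)\le-3\Delta$.

In phases I and III, the expected score of a gamble is at most $-3\Delta/2$, while *quit* scores $-\Delta$ at $u$. The probability $p$ of gambling is then at most $H^{-3}$.

In phases I and II, we have $\gamma v(u)>-\Delta$, so *quit* is never selected. For the selected policy $\pi$, the functions $f_j=(T_\pi)^jv$ then obey

$$
f_{j+1}(w)=\gamma f_j(u),\qquad f_{j+1}(u)=(1-p)\gamma f_j(u)+p\big(-g+\gamma^2f_j(w)\big). \tag{11}
$$

The bounds derived from Eq. 11 extend to $j=\infty$ by taking limits.

**From I to II.** On $\{u,w\}$, Eq. 11 gives $\min f_{j+1}\ge\gamma\min f_j-pg$. Thus $f_m\ge-2\gamma^m\Delta-pgH\ge-\Delta/4$ for $H\ge H_0$. The two quantities averaged in Eq. 11 both lie in $[-gH,0]$, so $|f_m(u)-f_m(w)|\le pgH\le g$.

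**From II to III.** The score of *back* exceeds the expected score of a gamble by

$$
g+\gamma\big(v(u)-v(w)\big)+\gamma(1-\gamma)v(w)\le2g,
$$

so $p\ge c_0$. Eq. 11 evaluates a chain on $\{u,w\}$ that is at $u$ at least every second step. Each visit to $u$ earns $-pg$ in expectation, all rewards and terminal values are nonpositive, and the discount per step is at least $\gamma^2$.

Let $n=\lfloor H/8\rfloor\ge H/10$. The first $2n$ steps contain at least $n$ visits to $u$, each with cumulative discount at least $\gamma^{4n}\ge1/2$. Hence, for all $j\ge H/4$,

$$
f_j(u),\,f_j(w)\le-\frac{pgn}2\le-\frac{c_0gH}{20}=-3\Delta. \tag{12}
$$

This applies to both $j=m$ and $j=m-1$.

**From III to I.** Now *back* scores at most $-3\gamma\Delta<-2\Delta$ and is never selected. The policy quits at $w$, and it quits at $u$ with probability $1-p$. The new values satisfy $v(w)=-2\Delta$ and $|v(u)+\Delta|\le pgH\le g/H^2\le\Delta/H$.

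**Bounding the loss.** Take three copies of the component, sharing the sinks, and initialize one in each phase. Add a state $x$ with a zero-reward move to each copy of $u$, and a self-loop with reward $\Delta$. Set $v_0(x)=-2\Delta$.

Whenever $v(x)\le-2\Delta$, the move to the copy in phase II scores at least $-\Delta/4$, and the other three choices score at most $-\Delta/2$. By Eq. 12, the new value at $x$ is $\gamma f_{m-1}(u)\le-3\gamma\Delta\le-2\Delta$. The self-loop is therefore never selected. Hence $v_{\pi_k}(x)\le0$ for all $k\ge1$, while $v_*(x)\ge H\Delta$. ∎

## G. Proof of Proposition 2

**Lower bound.** Use Lemma 5 with $q=1/2$, and let $D=\min\{H/2,1/(2\tau)\}$. Choose $g\in[c_0\tau D/2,\,c_0\tau D]$ outside the finite support of $2D\xi$. Then $g\le1/2$, $g\asymp\min\{1,H\eta\}$, and $p=\Pr(2D\xi>g)\ge c_0$. Define

$$
u_0=0,\qquad u_i=\gamma(u_{i-1}-pg)=-\gamma pgH(1-\gamma^i).
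$$

Take states $0,\dots,n$ with $n=\lceil H\rceil$, where 0 is a sink of value 0. At $i\ge1$, all rewards are zero. One action moves to $i-1$, and each gamble moves with equal probabilities to two sinks of values $u_{i-1}-g\pm D$. These values have modulus at most $gH+D\le H$.

From any $v_0$, the iterates at the sinks converge to their values. We argue by induction on $i$. Suppose that at each state $1\le j<i$, the probability of gambling is eventually $p$ and $v_k(j)\to u_j$. For every table at $i$, the best gamble's score minus the deterministic action's score tends to $\gamma(2D\xi-g)\ne0$. There are finitely many tables, so the probability of gambling at $i$ is eventually exactly $p$. Rollouts from $i$ end at lower states or at sinks, and it follows that $v_k(i)\to\gamma(u_{i-1}-pg)=u_i$.

Thus the iterates converge, and $v_{\pi_k}$ is eventually constant with $v_{\pi_k}(n)=u_n$. Never gambling shows that $v_*(n)\ge0$. The limiting loss is therefore at least $-u_n\gtrsim gH\asymp\min\{H,H^2\eta\}$.

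**Upper bound.** Suppose that $v_k\to v$ in some MDP. There are finitely many selection rules, so it suffices to consider a policy $\pi$ that occurs infinitely often. Passing to the limit along its occurrences gives $v=(T_\pi)^mv$, and hence $v=v_\pi$. Along the same subsequence, Proposition 1 and Eq. 4 give $Tv-T_\pi v\le\sqrt2H\eta$. Therefore

$$
\|v_*-v_\pi\|_\infty\le H\|Tv_\pi-v_\pi\|_\infty\le\sqrt2H^2\eta. \qquad ∎
$$
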